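\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\DD}{\mathbb D}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cX}{\mathcal X}
\newcommand{\one}{\mathbf 1}
\newcommand{\ph}{\varphi}
\newcommand{\vt}{\vartheta}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Singular Stopping Regions in Controller--Stopper Games:\\
Caffarelli's Dichotomy Fails for Concave Operators in Dimensions $n\ge6$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When one player controls a nondegenerate diffusion and both players may stop it, the value of the zero-sum game solves a variational inequality with two free boundaries. The controller's stopping boundary is governed by an obstacle problem with a convex operator, for which Caffarelli's dichotomy is known. The opponent's stopping boundary is governed by an obstacle problem with a concave operator. We prove that the dichotomy fails for concave operators in every dimension $n\ge6$. We construct a compact set $\cA$ of positive definite matrices and a nonnegative $C^{1,1}$ solution of
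$\min_{A\in\cA}\tr(AD^2w)=\one_{\{w>0\}}$,
homogeneous of degree two, whose contact set is the cone
$\{x_1^2+x_2^2+x_3^2\ge x_4^2+x_5^2+x_6^2\}$.
At the origin the contact set has density one half, yet the free boundary is not a topological manifold. We realize this cone locally as the stopping region of a discounted game with Lipschitz data that are polynomial in the state near the origin. We also show that no such cone exists when $\cA$ has a least element, as it does for Pucci's minimal operator.
\end{abstract}

\section{Introduction}

The connection between stopping games and variational inequalities goes back to Bensoussan and Friedman \cite{BF}. Games in which one player steers the state while the other stops it were studied by Karatzas and Sudderth \cite{KS} and by Bayraktar and Huang \cite{BH}. They also describe optimal stopping under volatility uncertainty \cite{NZ}. Games in which both players steer and stop lead to Hamilton--Jacobi--Bellman--Isaacs (HJBI) inequalities with two obstacles; see Buckdahn and Li \cite{BL} for a finite horizon and Huang and Wei \cite{HW} for the stationary problem. The stopping rules in \cite{HW} are approximate hitting times of the two contact regions. The next question is what these regions look like.

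For an uncontrolled Brownian motion the answer is Caffarelli's dichotomy \cite{C77,C98}. It concerns the model problem
\begin{equation}\label{OP}
F(D^2w)=\one_{\{w>0\}},\qquad w\ge0,
\end{equation}
with $F=\tr$. At every free boundary point, the blow-ups of $w$ are either half-space solutions $c((x\cdot e)^+)^2$ or quadratic polynomials. In the first case the free boundary is a regular hypersurface near the point, and in the second the contact set has density zero there. Lee \cite{Lee} extended the dichotomy to \emph{convex} uniformly elliptic operators. This theory was developed further by Figalli and Shahgholian \cite{FS} and by Savin and Yu \cite{SY1,SY2}; see \cite{CL,Glob} for recent work on global solutions. Convexity of $F$ makes the pure second derivatives of $w$ supersolutions of the linearized equation, and this is why blow-ups are convex.

A bilateral constraint leads outside this theory even if there is a single controller. Suppose that the minimizer chooses the volatility. The inequality of \cite{HW} then reads
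\begin{equation}\label{VI}
\min\Big\{\max\big\{\lambda W-H(x,D^2W),\,W-\psi_1\big\},\,W-\psi_2\Big\}=0,\qquad x\in\R^n,
\end{equation}
where $\lambda>0$, $\psi_2\le\psi_1$ and
\begin{equation}\label{Ham}
H(x,X)=\min_{v\in V}\Big[\tfrac12\tr\big(\sigma\sigma^\top(v)X\big)+f(x,v)\Big].
\end{equation}
Near the upper obstacle, $\psi_1-W$ solves an obstacle problem with a convex operator. Near the lower obstacle, $W-\psi_2$ solves one with a \emph{concave} operator. The Evans--Krylov theorem gives the same interior regularity in both cases. To our knowledge, it has remained open whether the two free boundaries also have the same structure.

This paper shows that they do not. For every $n\ge6$, Theorem~\ref{thm:cone} provides a uniformly elliptic Bellman operator $F(X)=\min_{A\in\cA}\tr(AX)$ and a homogeneous solution of \eqref{OP} with contact set
\[
K=\{x\in\R^n:\ x_1^2+x_2^2+x_3^2\ge x_4^2+x_5^2+x_6^2\}.
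\]
Three basic conclusions of the convex theory therefore fail for concave operators. Global solutions need not be convex, blow-ups need not be half-space solutions or polynomials, and positive density of the contact set does not imply regularity of the free boundary. The operator has constant coefficients and is positively homogeneous. We do not estimate its ellipticity ratio, and we do not claim that $F$ is differentiable or that $\cA$ is finite.

Theorem~\ref{thm:game} transfers the example to \eqref{VI}: near the origin, $K$ is the maximizer's stopping region in a game covered by \cite{HW}. In the opposite direction, Proposition~\ref{prop:least} excludes such cones when $\cA$ has a least element. In particular, the phenomenon does not occur in the usual model of volatility uncertainty, where $\cA$ is an order interval.

The closest earlier counterexamples concern equations without obstacles. Nadirashvili and Vl\u adu\c t \cite{NV} found nonclassical solutions of Isaacs equations; see also \cite{NTV} and the recent works \cite{Chu,Kim}. We follow their plan of choosing the function first and reading the operator from its set of Hessians. By the Evans--Krylov theorem, however, none of these singular solutions can solve a concave uniformly elliptic equation. For Bellman equations, Fern\'andez-Real \cite{FR} obtained homogeneous solutions of degrees strictly between two and three. Our solution has degree exactly two, and its singularity exists only because of the free boundary. The construction uses a Clifford system, as in Ferus, Karcher and M\"unzner \cite{FKM}. The gluing of exponentially growing pieces is in the spirit of Pli\'s's counterexample to unique continuation \cite{Plis}.

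Section~2 recalls the game and establishes some algebraic identities. Section~3 constructs the singular solution and the operator. Section~4 returns to the game and treats control sets with a least element. Section~5 lists the questions left open.

\section{Preliminaries}

We write $\mathcal S^n$ for the symmetric $n\times n$ matrices and $A:X=\tr(AX)$. For $X\in\mathcal S^n$, $|X|$ is the operator norm. The closed unit disc in $\R^2$ is denoted by $\DD$. A function on a compact set is called smooth if it extends smoothly to a neighborhood.

\subsection{The game and the model problem}

Fix $\lambda>0$ and a compact subset $V$ of a Euclidean space. We assume the following.
\begin{description}
\item[(H1)] $\sigma:V\to\R^{n\times n}$ is continuous. The function $f:\R^n\times V\to\R$ is bounded, continuous, and Lipschitz in $x$ uniformly in $v$.
\item[(H2)] $\psi_1,\psi_2$ are bounded and Lipschitz, and $\psi_2\le\psi_1$.
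\end{description}
Let $B$ be an $n$-dimensional Brownian motion. Player~2 chooses a progressively measurable $V$-valued control $v$ and a stopping time $\tau$. Player~1 chooses a stopping time $\theta$. The state is $X_t=x+\int_0^t\sigma(v_r)\,dB_r$, and Player~1 receives
\[
J(x;\theta;v,\tau)=\mathbb E\Big[\int_0^{\theta\wedge\tau}e^{-\lambda t}f(X_t,v_t)\,dt
+e^{-\lambda\tau}\psi_1(X_\tau)\one_{\{\tau\le\theta\}}
+e^{-\lambda\theta}\psi_2(X_\theta)\one_{\{\theta<\tau\}}\Big].
\]
The terminal terms are zero if nobody stops. Set
\[
W^-(x)=\inf_{v,\tau}\sup_\theta J(x;\theta;v,\tau),\qquad
W^+(x)=\sup_{\boldsymbol\theta}\inf_{v,\tau}J(x;\boldsymbol\theta[v];v,\tau),
\]
where $\boldsymbol\theta$ ranges over the nonanticipative stopping strategies of \cite[Definition 4.1]{HW}. The following special case of \cite[Theorems 3.1 and 4.2]{HW} is used only in Theorem~\ref{thm:game}.

\begin{lemma}\label{lem:HW}
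Under {\rm(H1)--(H2)}, $W^-=W^+$, and this function is the unique bounded continuous viscosity solution of \eqref{VI}--\eqref{Ham}.
\end{lemma}

For a compact set $\cA\subset\mathcal S^n$ of positive definite matrices, put
\[
F_\cA(X)=\min_{A\in\cA}A:X .
\]
This operator is concave, positively homogeneous and uniformly elliptic.

\begin{definition}
A solution of \eqref{OP} is a nonnegative function $w\in C^{1,1}_{\rm loc}$ that satisfies the equation almost everywhere. Its contact set is $\{w=0\}$, and its free boundary is $\partial\{w>0\}$.
\end{definition}

By Bony's maximum principle \cite{Lions}, such a function is also a viscosity solution of $\min\{1-F(D^2w),w\}=0$.

\subsection{Functions of two quadratic forms}

For $x=(y,z)\in\R^3\times\R^3$, let $J_1x=(z,y)$ and $J_2x=(y,-z)$. These matrices are symmetric and traceless, and $J_iJ_j+J_jJ_i=2\delta_{ij}I$. For $x\ne0$, define
\[
s(x)=\frac{(J_1x\cdot x,\ J_2x\cdot x)}{|x|^2}=\frac{(2y\cdot z,\ |y|^2-|z|^2)}{|y|^2+|z|^2}\in\DD .
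\]
For a smooth function $\Phi$ on part of $\DD$, we use the notation
\[
\Phi^\sharp(x)=|x|^2\Phi(s(x)),\qquad
\ell_s(\beta)=\Phi(s)+D\Phi(s)\cdot(\beta-s),\qquad
\cD\Phi=\sum_{i,j}(\delta_{ij}-s_is_j)\Phi_{ij}.
\]
Thus $\ell_s$ is the affine function tangent to $\Phi$ at $s$. We also set $q(s,p)=|p|^2-(p\cdot s)^2$. For $|x|=1$, let $T_i(x)=J_ix-s_i(x)x$, so that $T_i\cdot T_j=\delta_{ij}-s_is_j$.

\begin{lemma}\label{lem:alg}
Let $|x|=1$ and $s=s(x)$.

{\rm(i)} We have
\begin{equation}\label{hess}
D^2\Phi^\sharp(x)=2\ell_s(0)I+2\sum_i\Phi_i(s)J_i+4\sum_{i,j}\Phi_{ij}(s)\,T_i\otimes T_j .
\end{equation}
In particular, $\Delta\Phi^\sharp(x)=4\cD\Phi(s)+12\ell_s(0)$.

{\rm(ii)} For each $\beta\in\DD$ there is a matrix $E=E(x,\beta)\ge0$ with $\tr E=1$, $E:J_i=\beta_i$ and $ET_i(x)=0$ for $i=1,2$. For every unit vector $x'$, with $s'=s(x')$,
\begin{equation}\label{Eid}
E:D^2\Phi^\sharp(x')=2\ell_{s'}(\beta)+4D^2\Phi(s'):Z(x').
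\end{equation}
Here $Z(x')\in\mathcal S^2$ satisfies $Z(x')\ge0$, $\tr Z(x')\le2$ and $Z(x)=0$.

{\rm(iii)} Let $p\in\R^2$ and $q=q(s,p)>0$. Then $\nu=q^{-1/2}\sum_ip_iT_i(x)$ is a unit vector, and
\begin{equation}\label{gauss}
s(\nu)=-s,\qquad x=q^{-1/2}\big(p_1J_1+p_2J_2+(p\cdot s)I\big)\nu .
\end{equation}
\end{lemma}

\begin{proof}
(i) Write $\Phi^\sharp=U(|x|^2,J_1x\cdot x,J_2x\cdot x)$, where $U(S_0,S)=S_0\Phi(S/S_0)$. At $(1,s)$, the gradient of $U$ is $(\ell_s(0),D\Phi(s))$, and its second differential is $D^2\Phi(s)$ evaluated on $dS-s\,dS_0$. The chain rule gives \eqref{hess}.

(ii) Choose a unit vector $\omega\in\R^3$ orthogonal to $y$ and $z$. The unit vector $e=(\omega\cos\vt,\omega\sin\vt)$ is orthogonal to $x$, $J_1x$ and $J_2x$, and $s(e)=(\sin2\vt,\cos2\vt)$. A suitable convex combination $E$ of the matrices $e\otimes e$ has the stated properties. Then \eqref{Eid} follows from \eqref{hess}, with $Z_{ij}(x')=ET_i(x')\cdot T_j(x')$.

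(iii) Put $N=p_1J_1+p_2J_2$ and $c=p\cdot s$, so that $q^{1/2}\nu=(N-cI)x$. Since $N^2=|p|^2I$ and $Nx\cdot x=c$, we get $|\nu|=1$ and $(N+cI)(N-cI)=qI$. The latter is the second identity in \eqref{gauss}. Moreover,
\[
(N-cI)J_i(N-cI)=2p_i(N-cI)-qJ_i .
\]
Evaluating this quadratic form at $x$ gives $J_i\nu\cdot\nu=-s_i$.
\end{proof}

\section{A Singular Cone for a Concave Bellman Operator}

The main result of the paper is the following.

\begin{theorem}\label{thm:cone}
For every $n\ge6$, there are a compact set $\cA\subset\mathcal S^n$ of positive definite matrices and a nonnegative function $w\in C^{1,1}(\R^n)$, even and homogeneous of degree two, such that
\[
F_\cA(D^2w)=\one_{\{w>0\}}\quad\text{a.e. in }\R^n,\qquad
\{w=0\}=K=\{x_1^2+x_2^2+x_3^2\ge x_4^2+x_5^2+x_6^2\}.
\]
Moreover, $w$ is smooth in $\R^n\setminus K$.
\end{theorem}

We first describe the plan for $n=6$. We look for a function $\Phi$ on
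\[
G=\DD\cap\{s_2\le3/5\}
\]
that has a single tangent plane along the chord $s_2=3/5$. Subtracting this plane will create the free boundary. To obtain a concave equation for $\Phi^\sharp$, we need for each $x$ a positive definite matrix $A_x$ such that
\begin{equation}\label{support}
A_x:D^2\Phi^\sharp(x')\ge A_x:D^2\Phi^\sharp(x)\qquad\text{whenever }s(x')\in G .
\end{equation}
On a convex core, $\Phi$ will be a convex solution of a linear equation with a large parameter $k$, and \eqref{support} will come from Lemma~\ref{lem:alg}(ii). In the remaining layer, $\Phi$ will behave like $e^{k\ph}$, so that $D^2\Phi^\sharp$ is almost a multiple of a rank-one matrix $\nu\otimes\nu$. By Lemma~\ref{lem:alg}(iii), $\nu$ determines $x$ whatever the shape of the level curves of $\ph$. This gives \eqref{support} in the layer and lets us deform the boundary of the core into the chord.

The layer argument requires $q(s,D\ph)>0$, so the level curves may never be tangent to the unit circle. For this reason the core has to reach the circle.

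\subsection{An exact solution on a convex core}

Let $\xi(\vt)=(\sin\vt,\cos\vt)$. Define $h$ by mollifying the periodic function
\[
\tfrac12+\big(-2\cos\vt-\tfrac14\big)^+
\]
with a smooth even probability density of sufficiently small support. Then $h$ is smooth and even, and $h+h''\ge1/4$. It is nondecreasing on $[0,\pi]$, with $h(\pi)>2$, and $h'>0$ at the point of $(0,\pi)$ where $h=1$. Also, $\{h=1/2\}\cap[-\pi,\pi]=[-\vt_0,\vt_0]$ for some $\vt_0\in(\pi/2,\pi)$.

Thus $h$ is the support function of a compact convex set $D\subset\R^2$, symmetric in $s_1$, with
\[
\{|s|\le1/2\}\subset D\subset\{s_2\le1/2\}.
\]
Its boundary is the smooth, positively curved curve $\gamma=h\xi+h'\xi'$. Since $(|\gamma|^2)'=2h'(h+h'')$, the function $|\gamma|$ is nondecreasing on $[0,\pi]$. It equals $1$ at a single point $\vt_*\in(\vt_0,\pi)$, where $h'>0$ and $h<1$. Hence
\[
\Gamma=\partial D\cap\DD=\gamma([-\vt_*,\vt_*])
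\]
is an arc that meets the unit circle transversally at its two ends. Fix $\vt_1\in(\vt_*,\pi)$ with $h(\vt_1)<1$. Let $\kappa(r)=-\frac12\log(1-(r^+)^2)$, with $\kappa(1)=+\infty$, and define the convex function
\begin{equation}\label{phi0}
\ph_0(s)=\max_{|\vt|\le\vt_1}\big[\kappa(\xi(\vt)\cdot s)-\kappa(h(\vt))\big],\qquad s\in\DD .
\end{equation}

\begin{lemma}\label{lem:phi0}
We have $\{\ph_0\le0\}=D\cap\DD$ and $\{\ph_0=0\}=\Gamma$. For $s$ near $\Gamma$, the maximum in \eqref{phi0} is attained at a unique point, which is interior and nondegenerate. Near $\Gamma$, the function $\ph_0$ is smooth and
\begin{equation}\label{eik}
D^2\ph_0>0,\qquad q(s,D\ph_0)=s\cdot D\ph_0>0 .
\end{equation}
\end{lemma}

\begin{proof}
By the definition of a support function, $\ph_0<0$ in the interior of $D$ and $\ph_0=0$ on $\Gamma$. If $s\in\DD\setminus D$, the segment $[0,s]$ crosses $\Gamma$ at some $\gamma(\vt)$. Then $\xi(\vt)\cdot s>h(\vt)$, so $\ph_0(s)>0$.

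Let $\Theta(s,\vt)$ be the expression in brackets in \eqref{phi0}. At $s=\gamma(\vt)\in\Gamma$, strict convexity of $D$ shows that $\vt$ is the only maximizer, and
\[
\Theta_{\vt\vt}=-\kappa'(h)(h+h'')<0 .
\]
The assertions about the maximizer and smoothness follow from compactness and the implicit function theorem.

Put $r=\xi\cdot s\in(0,1)$ at the maximizer. Then $D\ph_0=r(1-r^2)^{-1}\xi$, so $q(s,D\ph_0)$ and $s\cdot D\ph_0$ both equal $r^2/(1-r^2)$. Finally,
\[
D^2\ph_0=\kappa''(r)\,\xi\otimes\xi+\frac{\Theta_{s\vt}\otimes\Theta_{s\vt}}{|\Theta_{\vt\vt}|},
\qquad \Theta_{s\vt}\cdot\xi'=\kappa'(r)>0,
\]
so $D^2\ph_0$ is positive definite.
\end{proof}

Choose $\delta>0$ so small that these conclusions hold on $\Sigma=\{|\ph_0|\le4\delta\}$. We shall decrease $\delta$ once more, independently of $k$. Constants $c,C$ and the symbols $O(\cdot)$ below are independent of $k$ and of the points involved.

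\begin{lemma}\label{lem:core}
For all large $k$, there is a smooth, convex, nonnegative function $\Phi^0_k$ on $\{\ph_0\le4\delta\}$ with the following properties.

{\rm(i)} $\cD\Phi^0_k+k(\Phi_k^0-s\cdot D\Phi^0_k)=\varepsilon_k$, where the constants $\varepsilon_k$ tend to $0$.

{\rm(ii)} $|D^j\Phi^0_k|\le Ck^6e^{k\ph_0}$ for $j=0,1,2$.

{\rm(iii)} On $\Sigma$, the functions $e^{-k\ph_0}\Phi^0_k$ converge uniformly, with all derivatives, to a smooth positive function.
\end{lemma}

\begin{proof}
\emph{Step 1. A function of one variable.}
Let $c_k=\big(\int_{-1}^1(1-t^2)^{k/2}dt\big)^{-1}=O(\sqrt k)$. Define $g=g_k$ by $g(0)=g'(0)=0$ and
\[
g''(r)=\frac{c_k}{(1-r^2)^{k/2+1}}\int_{-1}^r(1-t^2)^{k/2}\,dt
=\frac{c_k}{1-r}\int_0^1\Big(\frac{\varsigma\,(2-(1+r)\varsigma)}{1-r}\Big)^{k/2}d\varsigma .
\]
The second form comes from the substitution $t=-1+(1+r)\varsigma$. It shows that $g$ is smooth on $[-1,1)$. Clearly $g$ is convex and nonnegative. The first form gives $((1-r^2)g'')'=c_k+krg''$. Therefore
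\begin{equation}\label{ode}
(1-r^2)g''+k(g-rg')=\tfrac12+c_kr .
\end{equation}

The fraction raised to the power $k/2$ equals $(1-t^2)/(1-r^2)\le e^{2\kappa(r)}$. The $r$-derivatives of its logarithm are bounded for $-1\le r\le r_1<1$. Hence
\begin{equation}\label{gbound}
|g^{(j)}(r)|\le C(j,r_1)\,k^{j+1}e^{k\kappa(r)},\qquad -1\le r\le r_1,\quad j\ge0 .
\end{equation}
On compact subsets of $(0,1)$, the function $e^{-k\kappa}g''$ converges to $(1-r^2)^{-1}$ exponentially fast, with all derivatives. Integrate twice, each time taking $k(\kappa(r)-\kappa(t))$ as the variable of integration near the upper endpoint. This yields
\begin{equation}\label{gasym}
k^2e^{-k\kappa(r)}g(r)\longrightarrow\frac1{(1-r^2)\kappa'(r)^2}=\frac{1-r^2}{r^2}
\end{equation}
with all derivatives, locally uniformly in $(0,1)$.

\emph{Step 2. Superposition.}
Fix a smooth even function $\eta\ge0$, not identically zero, supported in $\{\pi/2<|\vt|<\vt_0\}$. Set
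\[
m_k(\vt)=e^{-k\kappa(h(\vt))}\big(1+d_k\eta(\vt)\big),
\]
where $d_k$ is chosen so that $\int_{-\vt_1}^{\vt_1}m_k\cos\vt\,d\vt=0$. After multiplying this condition by $e^{k\kappa(1/2)}$, dominated convergence gives
\[
d_k\longrightarrow\frac{2\sin\vt_0}{|\int\eta\cos\vt\,d\vt|}>0 .
\]
Thus $m_k>0$ for large $k$. Since $m_k$ is even, $\int_{-\vt_1}^{\vt_1} m_k\xi\,d\vt=0$. Define
\[
\Phi^0_k(s)=k^{5/2}\int_{-\vt_1}^{\vt_1}g\big(\xi(\vt)\cdot s\big)\,m_k(\vt)\,d\vt .
\]
On $\{\ph_0\le4\delta\}$, all arguments of $g$ are at most some $r_1<1$. So $\Phi^0_k$ is smooth, convex and nonnegative there.

Integrating \eqref{ode} against $m_k$ cancels the term $c_kr$. This proves (i), with
\[
\varepsilon_k=\tfrac12k^{5/2}\int_{-\vt_1}^{\vt_1} m_k\,d\vt=O\big(k^{5/2}e^{-k\kappa(1/2)}\big).
\]
Estimate \eqref{gbound} gives (ii).

For (iii) we use Laplace's method, locally in $s\in\Sigma$. By \eqref{gbound}, angles away from the maximizer in \eqref{phi0} make an exponentially small contribution to $e^{-k\ph_0}\Phi^0_k$ and to each of its derivatives. By \eqref{gasym}, the integrand near the maximizer, including the factor $k^{5/2}$, is $\sqrt k\,e^{k\Theta(s,\vt)}$ times an amplitude that converges smoothly to a positive function. The Morse lemma with parameters gives a coordinate $\varsigma$ in which $\Theta=\ph_0(s)-\varsigma^2$. The resulting integral against $\sqrt k\,e^{-k\varsigma^2}d\varsigma$ converges, with all its $s$-derivatives, to a smooth positive function.
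\end{proof}

\subsection{Continuation by an exponential layer}

We next join $\Gamma$ to the chord by a family of level curves.

\begin{lemma}\label{lem:phase}
There is a continuous function $\ph_1$ on $G$ with the following properties.

{\rm(i)} $\ph_1=\ph_0$ near $D\cap\DD$, and $\ph_1>0$ on $G\setminus D$.

{\rm(ii)} $\ph_1=s_2+2$ near the chord, and $\ph_1\le13/5$ on $G$.

{\rm(iii)} On the closure of $G\setminus D$, the function $\ph_1$ is smooth, $s\cdot D\ph_1>0$, and $q(s,D\ph_1)>0$.
\end{lemma}

\begin{proof}
Let $R$ be the closure of $G\setminus D$. It contains neither the origin nor $(0,\pm1)$. Call a vector $p$ \emph{admissible} at $s\in R$ if $s\cdot p>0$ and, in case $|s|=1$, $p$ has a positive component along the circle in the direction of increasing $s_2$. The admissible vectors at $s$ form a convex cone, and they satisfy $q(s,p)>0$.

Let $|s|_D$ be the Minkowski functional of $D$. It is smooth and positive away from $0$, and $|s|_D\ge2s_2$. Hence
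\[
t(s)=\frac{|s|_D-1}{|s|_D-\frac53s_2}
\]
is smooth on $R$ and takes values in $[0,1]$. It equals $0$ exactly on $\Gamma$ and $1$ exactly on the chord. Its gradient is a positive multiple of
\[
p=(1-t)\,D|s|_D+\tfrac53t\,(0,1),\qquad\text{and}\qquad s\cdot p=1 .
\]
The monotonicity of $|\gamma|$ shows that $|s|_D$ is nondecreasing along the unit circle in the direction of increasing $s_2$. At the ends of $\Gamma$, this derivative is positive by transversality. Therefore $Dt$ is admissible throughout $R$.

On $\Gamma$, $D\ph_0$ is a positive multiple of $Dt$, and on the chord so is $(0,1)$. Choose $t_0\in(0,1/3)$ so small that, on $\{t\le t_0\}$, $\ph_0$ is smooth, $\ph_0\le1$ and $D\ph_0$ is admissible. We also require that $(0,1)$ be admissible on $\{t\ge1-t_0\}$, so that $s_2>0$ there.

Let $\zeta_1,\zeta_2$ be smooth nondecreasing functions that pass from $0$ to $1$ within compact subintervals of $(0,t_0)$ and $(1-t_0,1)$, respectively. Put $\ph_1=\ph_0$ on $D\cap\DD$, and on $R$ put
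\[
\ph_1=\begin{cases}
(1-\zeta_1(t))\,\ph_0+\zeta_1(t)\,(t+1),& t\le t_0,\\
(1-\zeta_2(t))\,(t+1)+\zeta_2(t)\,(s_2+2),& t\ge t_0 .
\end{cases}
\]
In each transition region, the second function is at least as large as the first. The derivative of the cutoff therefore contributes a nonnegative multiple of $Dt$, so $D\ph_1$ is admissible. This proves (iii). Properties (i) and (ii) follow from the formula.
\end{proof}

Decrease $\delta$ so that $\{\ph_1\le4\delta\}=\{\ph_0\le4\delta\}$ and $\ph_1=\ph_0$ on this set. Put
\[
G^+=\{s\in G:\ph_1(s)\ge-\delta\}.
\]
By \eqref{eik} and Lemma~\ref{lem:phase}, both $s\cdot D\ph_1$ and $q(s,D\ph_1)$ are positive on $G^+$. Fix $L\ge1$ such that
\begin{equation}\label{L}
L\,q(s,D\ph_1)\ge2|D\ph_1|+3|D^2\ph_1|+1\qquad\text{on }G^+ .
\end{equation}
Let $\chi$ be smooth and convex, with $\chi(t)=t$ for $t\le2\delta$ and $\chi'(t)=L$ for $t\ge3\delta$. Set $\ph=\chi(\ph_1)$. It follows from \eqref{eik} and $\chi'\ge1$ that
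\begin{equation}\label{onSigma}
D^2\ph>0,\qquad q(s,D\ph)\ge s\cdot D\ph\qquad\text{on }\Sigma .
\end{equation}

Take a smooth cutoff $\zeta$ with values in $[0,1]$, equal to $1$ on $(-\infty,\delta]$ and to $0$ on $[2\delta,\infty)$. Define
\[
\Phi=\zeta(\ph_1)\,\Phi^0_k+\big(1-\zeta(\ph_1)\big)\,e^{k\ph}\qquad\text{on }G .
\]
From now on, $\ell_s$ refers to this function. It is smooth and nonnegative. By Lemma~\ref{lem:core}(iii),
\begin{equation}\label{amp}
\Phi=a_ke^{k\ph}\quad\text{on }G^+,
\end{equation}
where $a_k$ converges with all derivatives to a smooth positive function, and $a_k=1$ on $\{\ph_1\ge2\delta\}$. In particular,
\begin{equation}\label{wkb}
D\Phi=k\Phi\big(D\ph+O(k^{-1})\big),\qquad
D^2\Phi=k^2\Phi\big(D\ph\otimes D\ph+O(k^{-1})\big)\qquad\text{on }G^+,
\end{equation}
with both error terms measured in $C^2(G^+)$. By \eqref{onSigma}, $D^2\log\Phi>0$ on $\Sigma$ for large $k$. Since $\Phi^0_k$ is convex, we obtain
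\begin{equation}\label{conv}
D^2\Phi\ge0\qquad\text{on }\{\ph_1\le4\delta\}.
\end{equation}

\subsection{Construction of the diffusion matrices}

Let $\cX$ and $\cX^+$ be the sets of unit vectors $x\in\R^6$ with $s(x)\in G$ and $s(x)\in G^+$, respectively. Write $M(x)=D^2\Phi^\sharp(x)$. We prove \eqref{support} first for points of the core.

\begin{proposition}\label{prop:core}
Let $k$ be sufficiently large. For $x\in\cX$ with $s=s(x)\in D$, set
\[
\alpha=\frac{2k}3-3,\qquad A_x=\frac14I+\frac\alpha2\,E\Big(x,-\frac{k}{3\alpha}s\Big).
\]
Then $A_x:M(x')\ge A_x:M(x)$ for every $x'\in\cX$.
\end{proposition}

\begin{proof}
For $k\ge9$, the point $\beta=-ks/(3\alpha)$ lies in $\DD$. Every affine function $\ell$ satisfies
\begin{equation}\label{affine}
3\ell(0)+\alpha\ell(\beta)=k\ell(0)-\tfrac k3\ell(s).
\end{equation}
Let $s'=s(x')$. Lemma~\ref{lem:alg} and Lemma~\ref{lem:core}(i) give
\begin{equation}\label{three}
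\begin{aligned}
A_x:\big(M(x')-M(x)\big)
={}&\big[\cD\Phi(s')+k\ell_{s'}(0)-\varepsilon_k\big]
+\tfrac k3\big[\Phi(s)-\ell_{s'}(s)\big]\\
&+2\alpha\,D^2\Phi(s'):Z(x').
\end{aligned}
\end{equation}

\emph{Case 1: $\ph_1(s')\le\delta$.}
The first term vanishes. The other two are nonnegative, because $\Phi=\Phi_k^0$ is convex on the convex set $\{\ph_0\le\delta\}$.

In the remaining cases, $\Phi(s')\ge1$ for large $k$. By \eqref{wkb} and $\Phi(s)\ge0$, the sum of the first two terms in \eqref{three} is at least
\begin{equation}\label{lead}
k^2\Phi(s')\Big[q(s',D\ph)-s'\cdot D\ph+\tfrac13D\ph\cdot(s'-s)-Ck^{-1}\Big],
\end{equation}
where $D\ph$ is evaluated at $s'$.

\emph{Case 2: $\delta\le\ph_1(s')\le3\delta$.}
The last term in \eqref{three} is nonnegative by \eqref{conv}. Convexity of $\ph_0$ gives
\[
D\ph_0(s')\cdot(s'-s)\ge\ph_0(s')-\ph_0(s)\ge\delta .
\]
By \eqref{onSigma} and $\chi'\ge1$, the bracket in \eqref{lead} is at least $\delta/3-Ck^{-1}$, which is positive for large $k$.

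\emph{Case 3: $\ph_1(s')\ge3\delta$.}
Here $\Phi$ is a constant multiple of $e^{kL\ph_1}$, so $D^2\Phi\ge-kL\Phi\,|D^2\ph_1|\,I$. Since $\tr Z\le2$, the last term in \eqref{three} is at least $-3k^2L\Phi\,|D^2\ph_1|$. Consequently, \eqref{three} is at least
\[
k^2\Phi(s')\Big[L\big(Lq(s',D\ph_1)-2|D\ph_1|-3|D^2\ph_1|\big)-Ck^{-1}\Big].
\]
This is positive for large $k$ by \eqref{L}.
\end{proof}

We turn to the layer. For $x\in\cX^+$ and $s=s(x)$, put
\[
Q(x)=q(s,D\ph(s)),\qquad
\nu(x)=Q(x)^{-1/2}\sum_i\partial_i\ph(s)\,T_i(x),\qquad
\rho(x)=4k^2\Phi(s)Q(x).
\]
The set $\cX^+$ is a compact five-dimensional manifold with smooth boundary. Indeed, its boundary consists of level sets of $\ph\circ s$, whose gradient on the sphere has length $2\sqrt Q>0$. By \eqref{hess} and \eqref{wkb},
\begin{equation}\label{rankone}
M=\rho\,\big(\nu\otimes\nu+k^{-1}R_k\big)\qquad\text{on }\cX^+,
\end{equation}
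where $R_k$ is even and bounded in $C^2(\cX^+)$ independently of $k$.

The map $\nu$ is odd and does not depend on $k$. By \eqref{gauss}, one recovers from $\nu(x)$ first $s$, then $D\ph(s)$, and then $x$. Thus $\nu$ has a smooth odd left inverse. It follows that $d\nu(x):x^\perp\to\nu(x)^\perp$ has a uniformly bounded inverse, and that
\begin{equation}\label{sep}
1-\big(\nu(x)\cdot\nu(x')\big)^2\ge c_1\,d(x,x')^2,\qquad d(x,x'):=\min\{|x-x'|,|x+x'|\},
\end{equation}
for all $x,x'\in\cX^+$ and some $c_1>0$.

\begin{proposition}\label{prop:layer}
Let $k$ be sufficiently large. For every $x\in\cX$ with $s=s(x)\notin D$, there is a matrix $A'_x$ with $cI\le A'_x\le CI$ such that $A_x=A'_x+kE(x,0)$ satisfies
\[
A_x:M(x')\ge A_x:M(x)=-e^{k\ph(s)}\qquad\text{for every }x'\in\cX .
\]
\end{proposition}

\begin{proof}
Write $E=E(x,0)$, $\nu_0=\nu(x)$ and $s'=s(x')$. Note that $E\nu_0=0$. Define an even function on $\cX^+$ by
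\[
\Upsilon(x')=-E:R_k(x')-\frac{1-k\big(\ph(s')-\ph(s)\big)}{4k^2a_k(s')\,Q(x')} .
\]
Its $C^2$ norm is bounded independently of $x$ and $k$. By \eqref{Eid}, \eqref{wkb} and \eqref{rankone},
\[
E:R_k(x)=\frac{2k\,\ell_s(0)}{\rho(x)}=-\frac{s\cdot D\ph(s)}{2Q(x)}+O(k^{-1}).
\]
Hence $\Upsilon(x)\ge c_2>0$ for large $k$.

\emph{Step 1. Choice of $A'_x$.}
For $\Lambda\ge1$ and $e\in\R^6$, consider
\[
A'=\nu_0\otimes e+e\otimes\nu_0+\Lambda(I-\nu_0\otimes\nu_0),\qquad
N=A':\big(\nu\otimes\nu+k^{-1}R_k\big)-\Upsilon .
\]
We shall arrange that $N\ge0$ on $\cX^+$ and $N(x)=0$.

At $x$, the value and the differential of $2(\nu_0\cdot\nu)(e\cdot\nu)$ are $2e\cdot\nu_0$ and $2e\cdot d\nu(x)$. The linear map from $e$ to this pair is an isomorphism with uniformly bounded inverse. The equations $N(x)=0$ and $dN(x)=0$ form a linear system for $e$ whose matrix is an $O(k^{-1})$ perturbation of this map. Its right-hand side is $O(1+\Lambda/k)$. For large $k\ge\Lambda$, the system thus has a solution with $|e|\le C_1$, where $C_1$ is independent of $\Lambda$.

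With this choice, the function $N-\Lambda\big(1-(\nu_0\cdot\nu)^2\big)$ is even and vanishes to first order at $\pm x$. Its $C^2$ norm is bounded independently of $x$, $\Lambda$ and $k\ge\Lambda$. Taylor's formula and \eqref{sep} give
\[
N(x')\ge(c_1\Lambda-C_2)\,d(x,x')^2 ,
\]
with $C_2$ independent of $\Lambda$.

Moreover, $A'\nu_0\cdot\nu_0=\Upsilon(x)+O(\Lambda/k)$. The off-diagonal block of $A'$ relative to $\R\nu_0\oplus\nu_0^\perp$ is bounded by $C_1$, and its block on $\nu_0^\perp$ is $\Lambda I$. Fix
\[
\Lambda\ge1+C_2/c_1+4C_1^2/c_2+c_2,
\]
and then take $k$ large. We obtain $N\ge0$ and $\frac{c_2}4I\le A'\le CI$. Set $A'_x=A'$.

\emph{Step 2. Verification.}
Let $x'\in\cX^+$. Using \eqref{amp}, \eqref{rankone}, $E\ge0$ and $e^{-t}\ge1-t$, we find
\begin{align*}
\frac{A_x:M(x')+e^{k\ph(s)}}{\rho(x')}
&=A':\big(\nu\otimes\nu+k^{-1}R_k\big)+kE\nu\cdot\nu+E:R_k
+\frac{e^{-k(\ph(s')-\ph(s))}}{4k^2a_k(s')Q(x')}\\
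&\ge N(x')\ge0,
\end{align*}
where $\nu$ and $R_k$ are evaluated at $x'$. Both inequalities are equalities at $x'=x$.

If $x'\in\cX\setminus\cX^+$, then $\ph_0(s')<-\delta$. Lemma~\ref{lem:core}(ii) gives
\[
|A_x:M(x')|\le Ck^7e^{-k\delta}\le1\le e^{k\ph(s)}
\]
for large $k$, which completes the proof.
\end{proof}

\subsection{The free boundary and the operator}

\begin{proof}[Proof of Theorem~\ref{thm:cone}]
\emph{Step 1. The solution in $\R^6$.}
Let $\bar\ph=\chi(13/5)>0$, which is the maximum of $\ph$. Near the chord,
\[
\Phi=\exp\big(k\bar\ph+kL(s_2-\tfrac35)\big).
\]
Its tangent plane at every point of the chord is therefore
\[
\ell^*(s)=e^{k\bar\ph}\big(1+kL(s_2-\tfrac35)\big).
\]
For large $k$, we have $\Phi>\ell^*$ on $G$ away from the chord. Where $s_2\ge3/5-1/(kL)$, this follows from strict convexity of the exponential. Elsewhere, $\ell^*<0\le\Phi$.

The condition $s_2(x)<3/5$ is equivalent to $|y|<2|z|$. Define
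\[
w_0=(\Phi-\ell^*)^\sharp\quad\text{in }\Omega=\{|y|<2|z|\},\qquad w_0=0\quad\text{in }\R^6\setminus\Omega .
\]
This function is even and homogeneous of degree two. It is smooth and positive in $\Omega$, has bounded Hessian there, and vanishes with its gradient on $\partial\Omega$. Thus $w_0\in C^{1,1}(\R^6)$. For unit vectors $x\in\Omega$,
\[
D^2w_0(x)=M(x)-P,\qquad P=2\ell^*(0)I+2kLe^{k\bar\ph}J_2 .
\]

\emph{Step 2. Normalization of the matrices.}
We claim that, for large $k$,
\begin{equation}\label{mu}
c\,k^2e^{k\bar\ph}\le\mu_x:=A_x:\big(M(x)-P\big)\le C\,k^2e^{k\bar\ph},\qquad x\in\cX .
\end{equation}
If $s=s(x)\in D$, then $A_x:M(x)=\varepsilon_k-\frac k3\Phi(s)=O(k^7)$. By \eqref{affine},
\[
-A_x:P=-k\ell^*(0)+\tfrac k3\ell^*(s)=k^2Le^{k\bar\ph}\Big(\frac25+\frac{s_2}3+O(k^{-1})\Big),
\]
and $2/5+s_2/3\ge1/15$. If $s(x)\notin D$, then $|A_x:M(x)|\le e^{k\bar\ph}$ and
\[
-A_x:P=-A'_x:P-2k\ell^*(0)=k^2Le^{k\bar\ph}\Big(\frac65+O(k^{-1})\Big).
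\]
This proves \eqref{mu}.

Now fix $k$ large enough for all the preceding statements. Let $\cA_0$ be the closure of $\{A_x/\mu_x:x\in\cX\}$. Since $cI\le A_x\le CkI$, this is a compact set of positive definite matrices. For a unit vector $x'\in\Omega$, Propositions~\ref{prop:core} and~\ref{prop:layer} give
\[
\frac{A_x}{\mu_x}:D^2w_0(x')=1+\frac{A_x:\big(M(x')-M(x)\big)}{\mu_x}\ge1,\qquad x\in\cX,
\]
with equality for $x=x'$. Hence $F_{\cA_0}(D^2w_0)=1$ in $\Omega$. Almost everywhere outside $\Omega$, we have $F_{\cA_0}(D^2w_0)=F_{\cA_0}(0)=0$.

\emph{Step 3. Conclusion.}
Let $S(y,z)=(2y,z)$. For $x=(y,z,x'')\in\R^3\times\R^3\times\R^{n-6}$, put
\[
w(x)=w_0(2y,z),\qquad \cA=\big\{S^{-1}AS^{-1}\oplus I_{n-6}:A\in\cA_0\big\}.
\]
Then $w$ solves \eqref{OP} with $F=F_\cA$, and $\{w=0\}=\{|y|\ge|z|\}=K$.
\end{proof}

\begin{remark}\label{rem:sing}\rm
The function $w$ is its own blow-up at the origin. Since $K$ is not convex, $w$ is not convex. In particular, it is neither a half-space solution nor a nonnegative quadratic polynomial. Exchanging $y$ and $z$ shows that $K$ has density $1/2$ at the origin. The free boundary is the product of $\R^{n-6}$ with the cone over $S^2\times S^2$. Since $H_2(S^2\times S^2)\ne0$, its local homology shows that it is not a topological manifold at any point of $\{0\}\times\R^{n-6}$.
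\end{remark}

\section{Consequences for the Mixed Control--Stopping Game}

\subsection{A game with a singular stopping region}

We now place the cone in the discounted game of Section~2.1. Here $B_r$ denotes the open ball of radius $r$ about the origin.

\begin{theorem}\label{thm:game}
For every $n\ge6$ and $\lambda>0$, there are $r>0$ and data satisfying {\rm(H1)--(H2)} with the following properties.

{\rm(i)} The matrices $\sigma\sigma^\top(v)$ are uniformly positive definite.

{\rm(ii)} In $B_r$, $\psi_2=0$, $\psi_1=1$, and each $f(\cdot,v)$ is a polynomial of degree at most two with $f\le-1/2$.

{\rm(iii)} The value $W=W^-=W^+$ satisfies $\{W=\psi_2\}\cap B_r=K\cap B_r$.
\end{theorem}

\begin{proof}
Let $w$ and $\cA$ be given by Theorem~\ref{thm:cone}, and let $C_0=\|D^2w\|_\infty$. Define the compact set
\[
\mathcal P=\big\{P\in\mathcal S^n:\ |P|\le2C_0,\ \ Px\cdot x\ge w(x)\text{ for all }x\big\}.
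\]
We claim that
\begin{equation}\label{env}
\min_{P\in\mathcal P}Px\cdot x=w(x),\qquad x\in\R^n .
\end{equation}
For a unit vector $e$, let $N=D^2w(e)$ if $w(e)>0$, and $N=0$ otherwise. By evenness and homogeneity, $w(x)-\frac12Nx\cdot x$ vanishes with its gradient on the line $\R e$. Its Hessian is bounded by $2C_0$. Therefore $P=\frac12N+C_0(I-e\otimes e)$ belongs to $\mathcal P$, and $Pe\cdot e=w(e)$. This proves \eqref{env}.

Choose $r$ so small that $w\le1$ in $B_{2r}$ and $2\lambda C_0r^2\le1/2$. Take smooth compactly supported cutoffs $\zeta,\zeta_0$ with values in $[0,1]$, such that $\zeta=1$ in $B_{2r}$, $\zeta_0=1$ in $B_r$, and $\zeta_0$ is supported in $B_{2r}$. Set $V=\cA\times\mathcal P$. For $v=(A,P)$, define
\[
\sigma(v)=(2A)^{1/2},\qquad f(x,v)=-1+\lambda\zeta(x)\,Px\cdot x ,
\]
and put
\[
W=\zeta w,\qquad \psi_2=(1-\zeta_0)W,\qquad \psi_1=\psi_2+\zeta_0 .
\]
Then (H1), (H2), (i) and (ii) hold, and $\psi_2\le W\le\psi_1$.

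Outside $B_{2r}$ we have $\psi_1=\psi_2=W$, so \eqref{VI} holds trivially. In $B_{2r}$ we have $W=w$, and \eqref{env} gives
\[
\lambda W(x)-H(x,X)=1-F_\cA(X).
\]
Since $F_\cA(D^2w)\le1$ in the viscosity sense and $W\ge\psi_2$, the function $W$ is a supersolution of \eqref{VI}. Where $w=0$, the subsolution inequality follows from $W=\psi_2$. Where $w>0$, it follows from $F_\cA(D^2w)=1$ and $W\le\psi_1$.

By Lemma~\ref{lem:HW}, $W$ is the value of the game. Since $W=w$ and $\psi_2=0$ in $B_r$, (iii) follows.
\end{proof}

The component $P$ of the control serves only to offset the discount. Near the origin, the Hamiltonian is $F_\cA(X)-1+\lambda w(x)$, which is $C^{1,1}$ in $x$.

\subsection{Control sets with a least element}

Pucci's minimal operator is $F_\cA$ for an order interval $\cA=\{A:c I\le A\le CI\}$. A short variation of Caffarelli's blow-up argument shows that such control sets cannot produce our singularity. We use two facts from \cite{C98} about \eqref{OP} with $F=\tr$. Global solutions with bounded Hessian and nonempty contact set are convex. Nonzero solutions that are homogeneous of degree two are half-space solutions or quadratic polynomials.

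\begin{proposition}\label{prop:least}
Let $\cA$ be a compact set of positive definite matrices containing a matrix $A_0$ with $A\ge A_0$ for all $A\in\cA$. Let $w$ solve \eqref{OP} in $\R^n$ with $F=F_\cA$, and suppose that $D^2w$ is bounded and $\{w=0\}\ne\emptyset$. Then
\[
A_0:D^2w=\one_{\{w>0\}}\quad\text{a.e.}
\]
In particular, $w$ is convex. If $w$ is also nonzero and homogeneous of degree two, it is a half-space solution or a quadratic polynomial.
\end{proposition}

\begin{proof}
We may assume that $w\not\equiv0$ and, after a linear change of variables, that $A_0=I$. Then $F_\cA\le\tr$, with equality on nonnegative matrices. By the Evans--Krylov theorem, $w$ is $C^2$ in $\{w>0\}$, and $\Delta w\ge1$ there. It suffices to show that $m=\sup_{\{w>0\}}\Delta w$ equals $1$.

Choose $x_j\in\{w>0\}$ with $\Delta w(x_j)\to m$, and let $d_j=\operatorname{dist}(x_j,\{w=0\})$. Along a subsequence, $d_j^{-2}w(x_j+d_j\,\cdot)$ converges in $C^1_{\rm loc}(\R^n)$ and in $C^2_{\rm loc}(B_1)$. The limit $\bar w$ is nonnegative, has bounded Hessian, and vanishes at a point of $\partial B_1$. In $O=B_1\cup\{\bar w>0\}$, it satisfies
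\[
F_\cA(D^2\bar w)=1,\qquad \Delta\bar w\le m=\Delta\bar w(0).
\]
By concavity, spherical averages of $\bar w$ are subsolutions of this equation. Subtract $\bar w$, divide by the squared radius, and let the radius tend to zero. This shows that $\Delta\bar w$ is a viscosity subsolution for Pucci's maximal operator in $O$. By the strong maximum principle \cite{CC}, $\Delta\bar w=m$ on the component of $O$ containing $B_1$.

Let $O'$ be a component of $\{\bar w>0\}$ that meets $B_1$. Since $\bar w$ and $D\bar w$ vanish on $\partial O'$, the function $m^{-1}\bar w\one_{O'}$ solves \eqref{OP} in $\R^n$ with $F=\tr$. It has bounded Hessian and nonempty contact set, so it is convex. Hence, in $O'$,
\[
m=\Delta\bar w=F_\cA(D^2\bar w)=1 .\qedhere
\]
\end{proof}

\section{Conclusions}

The two free boundaries of a bilateral inequality with one controller obey different regularity theories. In dimensions $n\ge6$, the stopping region of the controller's opponent can have a conical singularity of positive density. This happens with uniformly nondegenerate noise, locally constant obstacles, and a value function that is classical in the continuation region near the singular point.

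Our construction uses dimension six in Lemma~\ref{lem:alg}(ii), where it needs a vector of $\R^3$ orthogonal to two given vectors. We do not know the least dimension in which the dichotomy fails for concave operators. We also do not know whether it can fail when the concave operator is smooth, rotation invariant, or a minimum of finitely many linear operators.

\end{document}
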